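\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\NN{\mathcal{NN}}
\def\one{\mathbf{1}}
\def\hg{\hat g}
\def\he{\hat e}
\def\hbnu{\hat{\boldsymbol{\nu}}}
\def\hbmu{\hat{\boldsymbol{\mu}}}
\def\dF{d_{\mathcal{F}^1}}

\title{A Short Proof of the Error Bounds for Bidirectional GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the non-asymptotic error bounds of
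Liu, Yang, Huang, Jiao and Wang for bidirectional GANs under the Dudley
distance. If the two samples are paired in the order in which they were drawn
and interpolated by staircase networks, then each of the two joint
distributions is nearly unbiased for the product of the target and reference
distributions, with variance of order $1/n$. One application of the
Cauchy--Schwarz inequality then gives the rate. No discriminator approximation,
covering numbers, symmetrization or chaining is needed. The proof covers bounded
and unbounded supports and every reference dimension, with the original network
sizes. In the unbounded case it removes the dimension from the prefactor. We also
show that the proviso in the original theorems that the parameters be properly
chosen is necessary: some exact minimizers of the training objective are
inconsistent.
\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \citep{goodfellow} learns a generator $g$
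that carries a reference distribution $\nu$ on $\R^k$ to a target distribution
$\mu$ on $\R^d$. A bidirectional GAN \citep{donahue,dumoulin} also learns an
encoder $e$, by matching the law of $(g(Z),Z)$, $Z\sim\nu$, with the law of
$(X,e(X))$, $X\sim\mu$.

\citet{liu} gave the first convergence rates for this method. Their main result
(Theorem 3.2 there for $k=1$, and Theorem 3.3 for general $k$) concerns
absolutely continuous distributions with subexponential tails. It states that
with $n$ samples from each distribution, networks of specified sizes and properly
chosen parameters, the expected Dudley distance between the two joint laws is at
most
\begin{equation}\label{eq:old}
\min\Big\{C_0\sqrt d\,n^{-\frac1{d+k}}(\log n)^{1+\frac1{d+k}},\;
C_d\,n^{-\frac1{d+k}}\log n\Big\},
\end{equation}
where $C_0$ does not depend on $d$. For bounded supports and $k=1$, their
Theorem 3.1 gives the bound
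\begin{equation}\label{eq:oldbdd}
C_0\sqrt d\,n^{-\frac1{d+1}}(\log n)^{\frac1{d+1}}.
\end{equation}
Their proof compares each joint law with its empirical version. This route has
three costs.
\begin{enumerate}[(a)]
\item It uses a quantitative theorem on the approximation of multivariate
Lipschitz functions by deep networks, and a second theorem on the representation
of piecewise linear maps.
\item It uses symmetrization, a refined Dudley entropy integral and two
estimates of the covering number of a Lipschitz class.
\item The trained networks depend on the sample, so the empirical versions are
not averages of independent terms. The ghost sample proposed in Section 4.1 of
\citet{liu} does not remove this dependence, because the networks are then
retrained on the ghost sample.
\end{enumerate}
All three disappear if both joint laws are compared with the product
$\mu\otimes\nu$ instead.

\subsection{Contributions}

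We prove \eqref{eq:old} and \eqref{eq:oldbdd} for an explicit minimizer of the
training objective, computed from the samples alone.
\begin{enumerate}[(1)]
\item The proof consists of two exchangeability arguments, a variance
computation and an integration in polar coordinates. The networks are built
directly. No result from approximation theory, empirical process theory or
optimal transport is quoted.
\item The two bounds in \eqref{eq:old} are replaced by the single bound
$Cn^{-1/(d+k)}\log n$, with $C$ independent of $d$ and $k$. The discriminator may
have any size.
\item A counterexample shows that the bounds cannot hold for every minimizer, so
a choice of parameters has to be made in any proof.
\end{enumerate}
Our minimizer is the interpolant used in the proof of Theorem 4.3 of
\citet{liu}, with a particular pairing and particular breakpoints. Averaging a
piecewise constant generator over its values is an idea of \citet{arz}.
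Section~\ref{sec:related} gives further credits.

\medskip\noindent\textbf{Notation}\quad
Throughout, $n\ge3$, $D=d+k$ and $\sigma(t)=\max\{t,0\}$. The norm $\|\cdot\|$ is
Euclidean, $B_2^m(R)$ is the closed ball of radius $R$ about the origin in $\R^m$,
and $x^{(j)}$ is the $j$th coordinate of $x$. We write $I$ for the identity and
$g_\#\nu$ for the image of $\nu$ under $g$. Finally,
\[
r_n=n^{-1/D}\quad\text{if }D\ge3,\qquad r_n=\sqrt{(\log n)/n}\quad\text{if }D=2.
\]

\section{Bidirectional generative learning}

We recall the setting of \citet{liu} and then specify the parameters.

\subsection{Bidirectional GAN estimators}

Let $X_1,\dots,X_n\sim\mu$ and $Z_1,\dots,Z_n\sim\nu$ be independent. Given
classes $\cG_{NN}$, $\cE_{NN}$ and $\cF_{NN}$ of generators, encoders and
discriminators, a bidirectional GAN estimator is a solution of
\begin{equation}\label{eq:bigan}
\min_{g\in\cG_{NN},\,e\in\cE_{NN}}\ \sup_{f\in\cF_{NN}}\
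\frac1n\sum_{i=1}^n\Big(f(g(Z_i),Z_i)-f(X_i,e(X_i))\Big).
\end{equation}

\subsection{Assumptions}

\begin{assump}[Subexponential tail]\label{as:tail}
There are constants $A,\delta>0$ and $n_0\ge3$ such that, for all $n\ge n_0$,
\[
\max\big\{\E_\mu\|X\|\one_{\{\|X\|>\log n\}},\
\E_\nu\|Z\|\one_{\{\|Z\|>\log n\}}\big\}\le A\,n^{-(\log n)^\delta/d}.
\]
\end{assump}

\begin{assump}[Absolute continuity]\label{as:ac}
Both $\mu$ and $\nu$ have Lebesgue densities.
\end{assump}

Assumption~\ref{as:ac} is used only to ensure that independent draws have
distinct first coordinates almost surely.

\subsection{Generator, encoder and discriminator classes}

Let $\NN(W,L)$ denote the ReLU networks with at most $L$ hidden layers, each of at
most $W$ units. The discriminator class is $\cF_{NN}=\NN(W_1,L_1)$ on $\R^D$. We
allow any $W_1,L_1\ge1$, and in particular the original choice
$W_1L_1\ge\lceil\sqrt n\rceil$.

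Let $K_x\subset\R^d$ and $K_z\subset\R^k$ be compact convex sets containing the
origin. The class $\cG_{NN}$ consists of the maps $\R^k\to K_x$ in $\NN(W_2,L_2)$,
and $\cE_{NN}$ consists of the maps $\R^d\to K_z$ in $\NN(W_3,L_3)$. For bounded
supports these sets will be cubes. For unbounded supports we use the output
bound of \citet{liu}.

\begin{cond}\label{c:range}
$K_x=B_2^d(\log n)$ and $K_z=B_2^k(\log n)$.
\end{cond}

For output dimension $m$ and $w=W-m-1\ge0$, put
\[
N_m(W,L)=\Big\lfloor\frac w2\Big\rfloor\Big\lfloor\frac w{2m}\Big\rfloor
\Big\lfloor\frac L2\Big\rfloor .
\]

\begin{cond}\label{c:size}
$n\le N_d(W_2,L_2)$ and $n\le N_k(W_3,L_3)$.
\end{cond}

The sizes in \citet{liu} are stated as $W_2^2L_2=C_1dn$ and $W_3^2L_3=C_2kn$ for
some $12\le C_1,C_2\le384$. They are obtained there by setting
$n=w\lfloor w/(6m)\rfloor\lfloor L/2\rfloor$, with $m=d$ and $m=k$ respectively.
All these architectures satisfy Condition~\ref{c:size}, since
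$\lfloor w/2\rfloor\ge w/3$ and
$\lfloor w/(2m)\rfloor\ge3\lfloor w/(6m)\rfloor$. So does every architecture with
$W\ge7m+1$, $L\ge2$ and $W^2L\ge38mn$. Indeed, then $w\ge3W/4$ and
$\lfloor L/2\rfloor\ge L/3$, and $\lfloor s\rfloor\ge3s/4$ for $s\ge3$, whence
$N_m(W,L)\ge27W^2L/(1024m)$.\footnote{We count depth as in \citet{yang}, from
which the original sizes are derived. If the output layer is counted as well, the
same computation applies with $L\ge3$ and $51$ in place of $38$.}

\subsection{The choice of parameters}\label{sec:choice}

Consider $n$ pairs $(t_i,y_i)\in\R\times\R^m$ with distinct $t_i$. Relabel the pairs
so that $t_1<\dots<t_n$, and let $\eta=\frac12\min_i(t_{i+1}-t_i)$. The
\emph{staircase} through these pairs is
\begin{equation}\label{eq:stair}
\psi(t)=y_1+\sum_{i=1}^{n-1}(y_{i+1}-y_i)\,\rho_i(t),\qquad
\rho_i(t)=\frac{\sigma(t-t_i)-\sigma(t-t_i-\eta)}{\eta}.
\end{equation}
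Its \emph{ramps} are the intervals $(t_i,t_i+\eta)$, $i<n$. Its \emph{cells} are
\[
(-\infty,t_1],\quad(t_1,t_2],\quad\dots,\quad(t_{n-2},t_{n-1}],\quad(t_{n-1},\infty).
\]
Each cell contains exactly one $t_i$, and off the ramps $\psi=y_i$ on that cell. In
particular $\psi(t_i)=y_i$. All values of $\psi$ lie in the convex hull of the
$y_i$.

Put $\bar X_i=X_i\one_{\{X_i\in K_x\}}$ and $\bar Z_i=Z_i\one_{\{Z_i\in K_z\}}$. Let
$\psi_g$ be the staircase through the pairs $(Z_i^{(1)},\bar X_i)$, and $\psi_e$ the
staircase through the pairs $(X_i^{(1)},\bar Z_i)$. Our estimator is
\begin{equation}\label{eq:est}
\hg(z)=\psi_g(z^{(1)}),\qquad \he(x)=\psi_e(x^{(1)}).
\end{equation}
Thus $X_i$ is paired with $Z_i$, regardless of their values.

\section{Non-asymptotic error bounds}

Fix $B>0$, and let $\cF^1$ be the class of $1$-Lipschitz functions
$\R^D\to[-B,B]$. The Dudley distance between two distributions on $\R^D$ is
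\[
\dF(P,Q)=\sup_{f\in\cF^1}\int f\,d(P-Q).
\]
We bound this distance between $\hbnu=(\hg,I)_\#\nu$ and $\hbmu=(I,\he)_\#\mu$,
beginning with bounded supports.

\begin{theorem}\label{th:bdd}
Let $\mu$ and $\nu$ be supported on $K_x=[-M,M]^d$ and $K_z=[-M,M]^k$. Under
Assumption~\ref{as:ac} and Condition~\ref{c:size}, the pair \eqref{eq:est} solves
\eqref{eq:bigan} almost surely, and
\[
\E\,\dF(\hbnu,\hbmu)\le22\big(M\sqrt{d+k}+B\big)\,r_n .
\]
\end{theorem}

Since $r_n\le n^{-1/D}(\log n)^{1/D}$, the case $k=1$ gives \eqref{eq:oldbdd}. For
$B=M\sqrt D$, the distance $\dF$ between laws on the cube is the $1$-Wasserstein
distance, so that distance is covered too. The main theorem allows unbounded
supports.

\begin{theorem}\label{th:main}
Let $d,k\ge1$. Under Assumptions~\ref{as:tail} and~\ref{as:ac} and
Conditions~\ref{c:range} and~\ref{c:size}, the pair \eqref{eq:est} solves
\eqref{eq:bigan} almost surely, and
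\[
\E\,\dF(\hbnu,\hbmu)\le C\,n^{-\frac1{d+k}}\log n,
\]
where $C$ depends only on $A$, $B$ and $n_0$.
\end{theorem}

This gives \eqref{eq:old} with $C_0=C_d=C$. Like the original statements, both
theorems involve a choice of parameters. The next result, which is not used in
their proofs, shows that this cannot be avoided.

\begin{proposition}\label{pr:counter}
Let $\mu$ and $\nu$ be uniform on $[0,1]^2$ and $[0,1]$, and take the classes of
Theorem~\ref{th:bdd} (with $M=1$) or of Theorem~\ref{th:main}. For $n\ge5$ there
are solutions $(g_n,e_n)$ of \eqref{eq:bigan} such that, almost surely,
\[
\liminf_{n\to\infty}\dF\big((g_n,I)_\#\nu,\,(I,e_n)_\#\mu\big)\ge\min\{B,1\}/8 .
\]
\end{proposition}

\section{Approximation and stochastic errors}

\subsection{Decomposition of the estimation error}

Let $V_i\subset\R^k$ be the set of $z$ whose first coordinate lies in the cell of
$\psi_g$ containing $Z_i^{(1)}$. The sets $V_1,\dots,V_n$ partition $\R^k$ and depend
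only on $Z_1,\dots,Z_n$. Let $g_0$ be the step function equal to $X_i$ on $V_i$.
Define $e_0$ in the same way, with the two samples interchanged, and put
\[
P=(g_0,I)_\#\nu,\qquad Q=(I,e_0)_\#\mu,\qquad \pi=\mu\otimes\nu .
\]
By the triangle inequality,
\begin{equation}\label{eq:decomp}
\dF(\hbnu,\hbmu)\le
\underbrace{\dF(\hbnu,P)+\dF(\hbmu,Q)}_{\text{approximation errors}}
+\underbrace{\dF(P,\pi)+\dF(Q,\pi)}_{\text{stochastic errors}}.
\end{equation}
The construction is symmetric in the two samples, so every estimate for $\hbnu$
and $P$ below also holds for $\hbmu$ and $Q$. We write
$\tau=\mu(K_x^c)+\nu(K_z^c)$, and let $Z_0\sim\nu$ be independent of both samples.

\subsection{Approximation errors}

We first check that \eqref{eq:est} is a bidirectional GAN estimator. The following
lemma is proved by a direct construction in Appendix~\ref{ap:net}.

\begin{lemma}\label{le:net}
If $n\le N_m(W,L)$, then the staircase \eqref{eq:stair} belongs to $\NN(W,L)$.
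\end{lemma}

\begin{lemma}\label{le:min}
Under Condition~\ref{c:size}, the pair $(\hg,\he)$ solves \eqref{eq:bigan}.
\end{lemma}

\begin{proof}
The pair lies in $\cG_{NN}\times\cE_{NN}$ by Lemma~\ref{le:net} and the convexity of
$K_x$ and $K_z$. Suppose that $X_i\in K_x$ and $Z_i\in K_z$ for all $i$. Then
$(\hg(Z_i),Z_i)=(X_i,Z_i)=(X_i,\he(X_i))$, so the objective is $0$. This is the
minimum, because $0\in\cF_{NN}$.

Suppose instead that some $X_i\notin K_x$. Choose an affine function $\ell$ with
$\ell\le0$ on $K_x$ and $\ell(X_i)>0$. The discriminators $-\lambda\sigma(\ell(x))$,
$\lambda\to\infty$, show that the objective is $+\infty$ for every pair, so every
pair is a solution. If some $Z_i\notin K_z$, use $\lambda\sigma(\ell(z))$ in the same
way.
\end{proof}

The second case never occurs in Theorem~\ref{th:bdd} and is rare in
Theorem~\ref{th:main}. Remark~\ref{re:disc} in Appendix~\ref{ap:main} treats
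constrained discriminators.

\begin{lemma}\label{le:approx}
$\E\,\dF(\hbnu,P)\le 2B(2/n+\tau)$.
\end{lemma}

\begin{proof}
The left side is at most $2B\Pr\{\hg(Z_0)\ne g_0(Z_0)\}$. For this event to occur,
either $g_0(Z_0)\notin K_x$ or $Z_0^{(1)}$ lies in a ramp. The first has probability
at most $\tau$, because $g_0(Z_0)\sim\mu$. In the second case, deleting $Z_0^{(1)}$
from $Z_0^{(1)},\dots,Z_n^{(1)}$ strictly increases the smallest gap. At most two of
these $n+1$ numbers have that property, since such a number belongs to every
closest pair. By exchangeability the probability is at most $2/(n+1)$.
\end{proof}

\subsection{Stochastic errors}

The key observation is that, in mean and variance, $P$ is as good as the
empirical distribution of $n/4$ independent draws from $\pi$.

\begin{lemma}\label{le:var}
For every bounded Borel function $\phi$ on $\R^D$, scalar or vector valued,
\[
\E\int\phi\,dP=\int\phi\,d\pi,\qquad
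\E\Big\|\int\phi\,d(P-\pi)\Big\|^2\le\frac4n\int\|\phi\|^2\,d\pi .
\]
\end{lemma}

\begin{proof}
Condition on $Z_1,\dots,Z_n$. Then
\[
\int\phi\,dP=\sum_{i=1}^n\int_{V_i}\phi(X_i,z)\,\nu(dz)
\]
is a sum of independent terms, and its mean is $\int\phi\,d\pi$. Let $V(z)$ be the set
$V_i$ containing $z$. By the Cauchy--Schwarz inequality, the conditional variance
is at most
\[
\sum_{i=1}^n\nu(V_i)\int_{\R^d\times V_i}\|\phi\|^2\,d\pi
=\int\nu(V(z))\,\|\phi(x,z)\|^2\,\pi(dx,dz).
\]
Now fix $z$, so that $\E\,\nu(V(z))=\Pr\{Z_0\in V(z)\}$. A cell is an interval
containing only one sample value. Hence, if $Z_0\in V(z)$, then among
$Z_0^{(1)},\dots,Z_n^{(1)}$ the number $Z_0^{(1)}$ is one of the two nearest to $z^{(1)}$
on the left or one of the two nearest on the right. By exchangeability this has
probability at most $4/(n+1)$.
\end{proof}

These two moments already control the supremum over $\cF^1$.

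\begin{lemma}\label{le:sup}
For every $R>0$ and every Borel set $S\subset B_2^D(R)$,
\[
\E\sup_{f\in\cF^1}\int_Sf\,d(P-\pi)\le7(R+B)\sqrt{\pi(S)}\;r_n .
\]
\end{lemma}

\begin{proof}
Multiply $f\in\cF^1$ by $\min\{1,\sigma(2-\|y\|/R)\}$. The product, still called $f$,
is unchanged on $S$, vanishes for $\|y\|\ge2R$, and is $\Lambda$-Lipschitz with
$\Lambda=1+B/R$. In particular $\nabla f$ exists and $\|\nabla f\|\le\Lambda$ almost
everywhere. Let $\omega$ be the area of the unit sphere in $\R^D$, and put
\[
h=2Rn^{-1/D},\qquad
\kappa(u)=\frac{u}{\omega\|u\|^D}\,\one_{\{h<\|u\|<3R\}} .
\]
Fix $y\in S$. For every unit vector $\theta$ we have $f(y+3R\theta)=0$, and so, for
almost every $\theta$,
\[
f(y+h\theta)=-\int_h^{3R}\theta\cdot\nabla f(y+r\theta)\,dr .
\]
The left side is within $\Lambda h$ of $f(y)$. Averaging over $\theta$ and using polar
coordinates $v=y+r\theta$ gives
\[
\Big|f(y)+\int_{B_2^D(2R)}\nabla f(v)\cdot\kappa(v-y)\,dv\Big|\le\Lambda h .
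\]
Integrating over $y\in S$, we obtain
\begin{equation}\label{eq:nof}
\int_Sf\,d(P-\pi)\le\Lambda h\big(P(S)+\pi(S)\big)+\Lambda T,\qquad
T=\int_{B_2^D(2R)}\Big\|\int_S\kappa(v-y)\,(P-\pi)(dy)\Big\|\,dv .
\end{equation}
This bound does not depend on $f$. The ball has volume $\omega(2R)^D/D$, and
$\int\|\kappa\|^2=\omega^{-1}\int_h^{3R}r^{1-D}dr$. The Cauchy--Schwarz inequality and
Lemma~\ref{le:var}, applied to $\phi=\kappa(v-\cdot)\one_S$ for each $v$, therefore
give
\[
(\E T)^2\le\frac{\omega(2R)^D}{D}\cdot\frac{4\pi(S)}{n}\int\|\kappa\|^2
=\frac{4\pi(S)h^2}{D}\int_1^{3R/h}s^{1-D}\,ds .
\]
The last integral is at most $1$ if $D\ge3$, and equals
$\log(\frac32\sqrt n)\le\log n$ if $D=2$. Thus $\E T\le2\sqrt2\,R\sqrt{\pi(S)}\,r_n$.
Also $\E P(S)=\pi(S)\le\sqrt{\pi(S)}$ and $h\le2Rr_n$. The bound in \eqref{eq:nof}
therefore has mean at most $(4+2\sqrt2)\Lambda R\sqrt{\pi(S)}\,r_n$, and
$\Lambda R=R+B$.
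\end{proof}

Theorems~\ref{th:bdd} and~\ref{th:main} follow by inserting
Lemmas~\ref{le:approx} and~\ref{le:sup} into \eqref{eq:decomp}; see
Appendix~\ref{ap:main}.

\section{Related work}\label{sec:related}

The setting, the rates and the staircase interpolant are taken from \citet{liu}.
There the interpolant serves only to show that the training error vanishes,
whereas we study its joint law directly. \citet{huang} analyze unidirectional
GANs by a decomposition into approximation and statistical errors. \citet{cb}
obtain rates for bidirectional GANs in terms of the intrinsic dimension of the
data. They assume bounded supports and the existence of a smooth
encoder--decoder pair, and their proof combines an oracle inequality, network
approximation and empirical process theory.

The closest precursor of Lemma~\ref{le:var} is in \citet{arz}. To exhibit poor
solutions with a small bidirectional objective, they divide the latent space into
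blocks of equal mass, attach an independent image to each block, and show that
the joint law concentrates around its mean. Their encoder reads noise planted in
the data, and their discriminators have boundedly many parameters. We apply the
averaging to both networks, on cells determined by the samples. This produces an
exact minimizer and needs no planted noise.

Lemma~\ref{le:sup} is a version of the smoothing method for empirical
Wasserstein bounds; see \citet{ast}, \citet{bl} and \citet{divol}. That second
moments suffice, even for dependent samples, is a feature of the Fourier proof of
\citet{bl}. Cutting off the test function and applying the Cauchy--Schwarz
inequality against the Coulomb field is the idea behind the local transport
inequality of \citet{chm}. The representation of a function through its gradient
is classical \citep[Chapter 7]{gt}.

Lemma~\ref{le:net} is a variant for staircases of the representation theorems
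for piecewise linear maps in \citet{daubechies} and \citet{yang}. Stacking
two-layer blocks, with extra channels for the input and the running sum, comes
from those papers. Reversing the orientation from one group of points to the next
also appears in the memorization construction of \citet{yun}.

\section{Conclusion}

The error bounds of \citet{liu} follow from a mean and variance computation for
one explicit solution of the training problem. The proof also shows the limits of
such bounds. Our solution memorizes the data, and both of its joint laws converge
to $\mu\otimes\nu$, under which data and code are independent. Other solutions with
the same training error are inconsistent. A guarantee of informative codes, or a
guarantee for every minimizer, therefore needs further restrictions on the
networks or on the training procedure.

\appendix
\bigskip\noindent\textbf{\large Appendix}

\section{Proofs of Theorems~\ref{th:bdd} and~\ref{th:main}}\label{ap:main}

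The pair \eqref{eq:est} solves \eqref{eq:bigan} by Lemma~\ref{le:min}. Let
$S=K_x\times K_z$, and choose $R$ with $S\subset B_2^D(R)$. The complement of $S$
contributes at most $B(P(S^c)+\pi(S^c))$ to $\dF(P,\pi)$, and this has mean
$2B\pi(S^c)\le2B\tau$. Hence \eqref{eq:decomp} and Lemmas~\ref{le:approx}
and~\ref{le:sup} give
\begin{equation}\label{eq:master}
\E\,\dF(\hbnu,\hbmu)\le14(R+B)r_n+\frac{8B}n+8B\tau\le22(R+B)r_n+8B\tau .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:bdd}]
Apply \eqref{eq:master} with $R=M\sqrt D$ and $\tau=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $n<n_0$ the bound holds with $C=2B\sqrt{n_0}$, because $\dF\le2B$. For
$n\ge n_0$, Markov's inequality and Assumption~\ref{as:tail} give
\begin{equation}\label{eq:tail}
\pi\{\|y\|>\sqrt2\log n\}\le\tau\le2An^{-1/d}.
\end{equation}
If $D\ge3$, then \eqref{eq:master} with $R=\sqrt2\log n$ is the desired bound, with
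$C=32+22B+16AB$.

If $D=2$, then $d=1$. Apply Lemma~\ref{le:sup} to each shell
$S_j=\{j-1\le\|y\|<j\}$ and sum, to get
\[
\E\,\dF(P,\pi)\le7r_n\sum_{j\ge1}(j+B)\sqrt{\pi(S_j)} .
\]
Since \eqref{eq:tail} holds for every integer $n\ge n_0$, we have
$\pi(S_j)\le C'e^{-j/\sqrt2}$ with $C'$ depending only on $A$ and $n_0$. The series
therefore converges. Together with \eqref{eq:decomp}, Lemma~\ref{le:approx} and
$\tau\le2A/n$, this yields $\E\,\dF(\hbnu,\hbmu)\le Cr_n\le Cn^{-1/2}\log n$.
\end{proof}

\begin{remark}\label{re:disc}
Suppose $\cF_{NN}$ is replaced by any nonempty class closed under $f\mapsto-f$, such
as networks with bounded weights. The objective is still nonnegative, so
\eqref{eq:est} still solves \eqref{eq:bigan} whenever all samples lie in $K_x$ and
$K_z$. Using any other pair on the complementary event adds at most $2Bn\tau$ to the
expected error. This is $0$ in Theorem~\ref{th:bdd}. In Theorem~\ref{th:main} it is
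at most $4ABn^{-1/d}$ once $n\ge n_0$ and $(\log n)^\delta\ge d+1$.
\end{remark}

\section{Proof of Lemma~\ref{le:net}}\label{ap:net}

Put $p=\lfloor w/2\rfloor$ and $q=\lfloor w/(2m)\rfloor$. We first show how two hidden
layers compute the sum of at most $pq$ consecutive terms of the sum in
\eqref{eq:stair}.

Split these terms into at most $p$ groups of at most $q$ consecutive terms. Let $H_b$
be the smallest closed interval containing the ramps of the $b$th group. These
intervals are disjoint. Let $\mathcal L$ be the space of bounded continuous
piecewise affine functions whose breakpoints are among their endpoints. Any choice
of one affine function on each $H_b$ extends to a member of $\mathcal L$. Every
member of $\mathcal L$ is a constant plus a linear combination of the units
$\sigma(t-s)$, where $s$ runs over the at most $2p$ endpoints. These units form the
first layer.

Let $\varphi$ be one coordinate of the sum. Each of its terms $a\rho_i$ equals
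$\sigma(u)-\sigma(v)$, where $u$ and $v$ are $|a|(t-t_i)/\eta$ and
$|a|(t-t_i-\eta)/\eta$, in an order determined by the sign of $a$. Padding with zero
functions, we therefore have on each $H_b$
\begin{equation}\label{eq:block}
\varphi=c+\sum_{j=1}^q\big(\sigma(u_j)-\sigma(v_j)\big),
\end{equation}
where $c,u_j,v_j$ are affine, and each $u_j$ and $v_j$ is nondecreasing and has a zero
in $H_b$. For even $b$, replace all $u_j$ and $v_j$ by their negatives. Since
$\sigma(-u)=\sigma(u)-u$, the identity \eqref{eq:block} persists with a different
affine $c$.

Now extend $c,u_j,v_j$ to members of $\mathcal L$. On the gap between $H_b$ and
$H_{b+1}$, all $u_j$ and $v_j$ are nonnegative if $b$ is odd and nonpositive if $b$ is
even, because this holds at both ends. So both sides of \eqref{eq:block} are affine
on each gap and constant on the two outer rays. They agree at the endpoints, so
\eqref{eq:block} holds on $\R$. The second layer consists of the units $\sigma(u_j)$
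and $\sigma(v_j)$ for all $m$ coordinates, which makes $2qm$ units.

Finally, split the whole sum in \eqref{eq:stair} into at most $\lfloor L/2\rfloor$
such pieces, and give each piece two layers. In every layer, one extra unit carries
$\sigma(t-t_1)$, from which we recover $\sigma(t-s)=\sigma(\sigma(t-t_1)-(s-t_1))$ for
$s\ge t_1$. Another $m$ units carry the running total. It starts at $y_1$ and receives
the terms of \eqref{eq:block} as they become available. It is bounded in $t$, so
after a shift by a large constant, which is removed at the output, it passes
through $\sigma$ unchanged. The width is at most $\max\{2p,2qm\}+m+1\le W$. \qed

\section{Proof of Proposition~\ref{pr:counter}}

Pair the $i$th smallest reference sample with the data point having the $i$th
smallest second coordinate. Define $(g_n,e_n)$ as in \eqref{eq:est}, but with this
pairing. All samples lie in $K_x$ and $K_z$, since $\log5>\sqrt2$. As in
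Lemma~\ref{le:min}, the objective is $0$, so $(g_n,e_n)$ is a solution.

Put $\beta=\min\{B,1\}/2$ and consider
\[
f(x,z)=\beta\min\{|x^{(2)}-z|,1\}\in\cF^1 .
\]
The second coordinate of $g_n$ is nondecreasing, takes values in $[0,1]$, and maps
the order statistics of one uniform sample to those of another. By the
Glivenko--Cantelli theorem it converges to the identity uniformly on $[0,1]$,
almost surely. Hence $\int f(g_n(z),z)\,\nu(dz)\to0$.

On the other hand, $e_n(x)$ lies in $[0,1]$ and depends only on $x^{(1)}$. Since
$\int_0^1|s-c|\,ds\ge1/4$ for every $c$, integrating first over $x^{(2)}$ gives
$\int f(x,e_n(x))\,\mu(dx)\ge\beta/4$. \qed

\end{document}
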